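# A Propagation Theorem for Strong Convergence of Generalized Proximal Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a finite, strongly coercive Legendre function on a separable, infinite dimensional, reflexive space. Assume that $f$ splits along weakly convergent sequences, as $\frac12\|\cdot\|^2$ does in Hilbert space and $\frac1p\|\cdot\|^p$ does in $\ell^p$. If $\mathrm{Prox}^f_{\varphi_n}$ converges weakly to $\mathrm{Prox}^f_\varphi$ at every point, does strong convergence at some points force strong convergence at others? We determine all functions which occur as $\xi\mapsto\limsup_n\|\mathrm{Prox}^f_{\varphi_n}(\xi)-\mathrm{Prox}^f_\varphi(\xi)\|$. The possible sets of strong convergence correspond exactly to the closed sets of the largest pseudometric with respect to which $\varphi$ is strongly convex. For $\varphi$ bounded from below, this pseudometric vanishes if and only if convergence of the envelopes and one scalar condition characterize Mosco convergence to $\varphi$. Examples show that this converse to Mosco stability fails in $L^3$, and that in Hilbert space propagation can fail for maximal monotone perturbations although it holds for all convex ones.

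*2020 Mathematics Subject Classification.* Primary: 49J53, 52A41; Secondary: 47H05, 49K40.

*Key words and phrases.* Legendre function, Mosco convergence, proximal mapping, test set, maximal monotone operator.

## 1. Introduction

Let $X$ be a real, separable, infinite dimensional, reflexive Banach space. We write $\Gamma(X)$ for the set of proper, lower semicontinuous, convex functions on $X$, and $\mathcal F$ for the set of those which are bounded from below.

**1.1 The kernel and its proximal mapping.** We fix $p\in(1,\infty)$ and a Legendre function $f:X\to\mathbb R$. Since $f$ is finite, it is strictly convex and Gâteaux differentiable on $X$. *Except in the final example, we assume that $f$ is strongly coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and that it satisfies the following splitting condition:*

**(S)** $\ f(x+h_n)-\frac1p\|h_n\|^p\to f(x)$ whenever $x\in X$ and $h_n\rightharpoonup0$.

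If $X$ is smooth and strictly convex, then $f=\frac1p\|\cdot\|^p$ satisfies (S) as soon as $\nabla f$ is sequentially weak to weak continuous. This known fact (cf. [12]) follows from $f(x+h_n)-f(h_n)=\int_0^1\langle\nabla f(h_n+tx),x\rangle\,dt$. It covers Hilbert spaces and the spaces $\ell^p$. Our assumptions are preserved by adding to $f$ a finite, differentiable, sequentially weakly continuous convex function. They imply that $f$, $\nabla f$ and $f^*$ are bounded on bounded sets.

For $\varphi\in\Gamma(X)$ and $\xi\in X^*$, put
$$\mathrm{Prox}^f_\varphi(\xi)=(\nabla f+\partial\varphi)^{-1}(\xi),\qquad \mathrm{Env}^f_\varphi(\xi)=f^*(\xi)-(\varphi+f)^*(\xi).$$
We abbreviate $P=\mathrm{Prox}^f_\varphi$ and $\Phi=(\varphi+f)^*$, and we write $P_n,\Phi_n$ for the same objects associated with $\varphi_n$. The function $\Phi$ is Lipschitz on bounded sets and $\nabla\Phi=P$. The mapping $\xi\mapsto(P\xi,\xi-\nabla f(P\xi))$ is a bijection of $X^*$ onto the graph of $\partial\varphi$.

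**1.2 The question.** The sequence $\{\varphi_n\}$ *Mosco-converges* to $\varphi$ if:

(M1) $\liminf_n\varphi_{i_n}(u_n)\ge\varphi(u)$ for every subsequence $\{\varphi_{i_n}\}$ and every $u_n\rightharpoonup u$;

(M2) every $u\in X$ is the strong limit of a sequence $\{u_n\}$ with $\varphi_n(u_n)\to\varphi(u)$.

Butnariu and Resmerita [8] and Butnariu, Resmerita and Sabach [9] give conditions under which Mosco convergence implies convergence of the envelopes and weak convergence of the proximal points. When $f$ is totally convex they also obtain strong convergence. We start from their weak conclusion and ask how much of the rest it contains.

Call $\{\varphi_n\}\subset\Gamma(X)$ an *approximation* of $\varphi$ if $\mathrm{Env}^f_{\varphi_n}\to\mathrm{Env}^f_\varphi$ pointwise. Up to adding constants to the $\varphi_n$, this means precisely that $P_n\xi\rightharpoonup P\xi$ for all $\xi$ (Claim 1 below). The *defect* of the approximation is
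$$\delta(\xi)=\limsup_{n\to\infty}\|P_n\xi-P\xi\|.$$
It need not vanish. If $\{e_n\}$ is orthonormal in a Hilbert space and $f=\frac12\|\cdot\|^2$, then $\langle e_n,\cdot\rangle+\frac12$ is an approximation of $0$ with defect $1$. Which functions are defects? At how many points must strong convergence be checked before Mosco convergence follows?

The classical converses use more information. In Hilbert space, Mosco convergence follows from convergence of the Moreau envelopes for all values of the parameter, or from normalized strong convergence of the resolvents at all points [1, Theorem 3.26]. See [3] and [2] for infimal convolutions, [4] for Hadamard spaces, and [10] for a finite dimensional version in terms of slopes.

Two special cases are closer to our question. For convex sets, pointwise convergence of the distance functions implies Mosco convergence when the space is reflexive and the dual norm has the Kadec property [5]; see also [6]. For linear operators, weak convergence of orthogonal projections to a projection is strong, whereas Halmos' dilation [11] exhibits other positive contractions as weak limits of projections. To our knowledge, the question has not been studied for a general convex limit $\varphi$.

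**1.3 A pseudometric attached to $\varphi$.** Let $d_\varphi$ be the largest pseudometric $d$ on $\operatorname{dom}\partial\varphi$ such that
$$\varphi(x)\ge\varphi(y)+\langle b,x-y\rangle+\tfrac12d(x,y)^2,\qquad\forall x,y\in\operatorname{dom}\partial\varphi,\ \forall b\in\partial\varphi(y).\tag{1.1}$$
It exists because the supremum of all such pseudometrics is again one of them. It depends neither on $f$ nor on the norm. We call $\varphi$ *flat* if $d_\varphi\equiv0$.

Theorem 1 describes all defects. It implies that strong convergence spreads from a set to its $d_\varphi$-closure and, in general, no further. Hence one test point suffices if $\varphi$ is flat, and no finite set suffices otherwise (Corollary 1). Corollary 2 shows, under (S), that the flat functions are exactly the members of $\mathcal F$ to which the theorem on distance functions extends. They form a large class. It includes indicator, sublinear and polyhedral functions, some strictly convex functions, and a dense $G_\delta$ subset of $\Gamma(X)$ (Corollary 3).

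In [9] it is asked whether stability extends from subdifferentials to maximal monotone operators. Theorem 2 shows that our converse does not extend in this way, even in Hilbert space.

**1.4 An open problem.** The example at the end of the paper shows that (S) cannot be replaced by uniform convexity and uniform smoothness of the space. We do not know what takes the place of $d_\varphi$ for $f=\frac1p\|\cdot\|^p$ on $L^p(0,1)$, $p\neq2$.

## 2. A propagation theorem for the proximal mapping

For $x,y\in X$, $s,t\ge0$ and $\xi,\eta\in X^*$, put
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \beta(s,t)=\tfrac1ps^p-\tfrac1pt^p-t^{p-1}(s-t),$$
$$\Delta_\varphi(\xi,\eta)=\varphi(P\xi)-\varphi(P\eta)-\langle\eta-\nabla f(P\eta),P\xi-P\eta\rangle .$$
All three quantities are nonnegative. A function $g$ on $\operatorname{dom}\partial\varphi$ is $1$-Lipschitz for $d_\varphi$ if and only if $\frac12|g(P\xi)-g(P\eta)|^2\le\Delta_\varphi(\xi,\eta)$ for all $\xi,\eta$.

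Adding two instances of (1.1) gives
$$d_\varphi(x,y)^2\le\langle a-b,x-y\rangle,\qquad\forall a\in\partial\varphi(x),\ \forall b\in\partial\varphi(y).\tag{2.1}$$
Thus $d_\varphi(P\xi,P\eta)^2\le\langle\xi-\eta,P\xi-P\eta\rangle$, and $P$ is continuous from $X^*$ onto $(\operatorname{dom}\partial\varphi,d_\varphi)$.

There are constants $0<c\le C$, equal to $1$ if $p=2$, such that
$$c\,(s^{p/2}-t^{p/2})^2\le2\beta(s,t)\le C\,(s^{p/2}-t^{p/2})^2.\tag{2.2}$$
Indeed, $2\beta(s,t)/(s^{p/2}-t^{p/2})^2$ extends to a positive continuous function on the segment $s+t=1$, and it is homogeneous of degree zero.

**Theorem 1.** *Suppose that $f$ satisfies the assumptions of Section 1.1, and let $\varphi\in\Gamma(X)$. A function $\delta:X^*\to[0,\infty)$ is the defect of an approximation of $\varphi$ if and only if*
$$\beta(\delta(\xi),\delta(\eta))\le\Delta_\varphi(\xi,\eta),\qquad\forall\xi,\eta\in X^*.\tag{2.3}$$
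*In that case the $\varphi_n$ can be chosen in $\mathcal F$, as maxima of finitely many continuous affine functions, so that $\|P_n\xi-P\xi\|\to\delta(\xi)$ for all $\xi$ and*
$$\varphi_n\ge\inf_{\xi\in X^*}\big[\varphi(P\xi)-\tfrac1p\delta(\xi)^p\big].\tag{2.4}$$
*Moreover:*

*(a) every defect satisfies $\sqrt c\,\delta^{p/2}=g\circ P$ for some $g\ge0$ which is $1$-Lipschitz for $d_\varphi$;*

*(b) for every $g\ge0$ which is $1$-Lipschitz for $d_\varphi$, the equation $\sqrt C\,\delta^{p/2}=g\circ P$ defines a defect.*

For $p=2$, the defects are therefore exactly the functions $g\circ P$ with $g$ nonnegative and $1$-Lipschitz.

**Proof.** For $u\in X$ and $y=P\eta$, we have $\Phi(\eta)=\langle\eta,y\rangle-\varphi(y)-f(y)$. Hence
$$\varphi(u)+f(u)-\langle\eta,u\rangle+\Phi(\eta)-D(u,y)=\varphi(u)-\varphi(y)-\langle\eta-\nabla f(y),u-y\rangle\ge0.\tag{2.5}$$
Taking $u=P\xi$ we obtain
$$\Phi(\eta)-\Phi(\xi)-\langle\eta-\xi,P\xi\rangle=D(P\xi,P\eta)+\Delta_\varphi(\xi,\eta).\tag{2.6}$$
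The same identities hold for each $\varphi_n$.

**Claim 1:** *An approximation satisfies $P_n\xi\rightharpoonup P\xi$ and*
$$\varphi_n(P_n\xi)+\tfrac1p\|P_n\xi-P\xi\|^p\to\varphi(P\xi)\tag{2.7}$$
*for every $\xi$. Conversely, if $P_n\xi\rightharpoonup P\xi$ for every $\xi$, then $\{\varphi_n+\Phi_n(0)-\Phi(0)\}$ is an approximation.*

For $t>0$ we have $t\langle\eta,P_n\xi\rangle\le\Phi_n(\xi+t\eta)-\Phi_n(\xi)$. Divide by $t$, let $n\to\infty$, and then let $t\downarrow0$. This gives $\limsup_n\langle\eta,P_n\xi\rangle\le\langle\eta,P\xi\rangle$ for every $\eta$, which is weak convergence. Then (2.7) follows from (S) and $\varphi_n(P_n\xi)=\langle\xi,P_n\xi\rangle-\Phi_n(\xi)-f(P_n\xi)$.

For the converse, write $\Phi_n(\xi)-\Phi_n(0)=\int_0^1\langle\xi,P_n(t\xi)\rangle\,dt$. The integrands are monotone in $t$ and converge at both endpoints, so dominated convergence applies.

**Claim 2:** *If $x_n\rightharpoonup x$, $y_n\rightharpoonup y$, $\|x_n-x\|\to s$ and $\|y_n-y\|\to t$, then*
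$$\liminf_{n\to\infty}D(x_n,y_n)\ge D(x,y)+\beta(s,t).$$
*If $x_n=x+se_n$ and $y_n=y+te_n$, where $\|e_n\|=1$ and $e_n\rightharpoonup0$, then $D(x_n,y_n)$ converges to the right-hand side.*

Consider the differentiable convex functions
$$F_n(\lambda)=f(y_n+\lambda(x_n-y_n)),\qquad F(\lambda)=f(y+\lambda(x-y))+\tfrac1p|t+\lambda(s-t)|^p.$$
By (S) and the triangle inequality, $\limsup_nF_n(\lambda)\le F(\lambda)$ on $[0,1]$, and $F_n(\lambda)\to F(\lambda)$ for $\lambda=0,1$. Since $F_n'(0)\le(F_n(\lambda)-F_n(0))/\lambda$ for $\lambda>0$, we get $\limsup_nF_n'(0)\le F'(0)$. Now
$$D(x_n,y_n)=F_n(1)-F_n(0)-F_n'(0),\qquad D(x,y)+\beta(s,t)=F(1)-F(0)-F'(0),$$
which proves the inequality. In the special case, $F_n\to F$ pointwise on $\mathbb R$, and so $F_n'(0)\to F'(0)$.

**Claim 3:** *Every defect satisfies (2.3).*

By (2.6) for $\varphi_n$ and for $\varphi$, together with Claim 1,
$$\limsup_{n\to\infty}D(P_n\xi,P_n\eta)\le D(P\xi,P\eta)+\Delta_\varphi(\xi,\eta).$$
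By Claim 2, $\beta(s,t)\le\Delta_\varphi(\xi,\eta)$ for every cluster point $(s,t)$ of the bounded sequence $(\|P_n\xi-P\xi\|,\|P_n\eta-P\eta\|)$.

If $\delta(\xi)\ge\delta(\eta)$, choose a cluster point with $s=\delta(\xi)$. Then $t\le\delta(\eta)\le s$, and (2.3) follows because $\beta(s,\cdot)$ decreases on $[0,s]$. Otherwise choose one with $t=\delta(\eta)$, and use that $\beta(\cdot,t)$ decreases on $[0,t]$. This proves Claim 3.

Note that $\Delta_\varphi(\xi,\eta)=0$ when $P\xi=P\eta$. Hence, by (2.2), every solution of (2.3) has the form given in (a). In particular, it is continuous. Also by (2.2), the function in (b) satisfies (2.3). It remains to realize the solutions of (2.3).

**Claim 4:** *Every solution $\delta$ of (2.3) is realized by an approximation with the stated properties.*

Choose a dense sequence $\{\xi_i\}$ in $X^*$ and a weakly null sequence $\{e_k\}$ of unit vectors in $X$. Put
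$$x_i=P\xi_i,\qquad\delta_i=\delta(\xi_i),\qquad y_{i,k}=x_i+\delta_ie_k,\qquad m_i=\varphi(x_i)-\tfrac1p\delta_i^p.$$
The functions
$$\ell_{i,k}(u)=\langle\xi_i,u\rangle-\Phi(\xi_i)+D(u,y_{i,k})-f(u)$$
are continuous and affine in $u$. By Claim 2, (S), (2.5) and (2.3),
$$\lim_{k\to\infty}\ell_{j,k}(y_{i,k})=m_i+\beta(\delta_i,\delta_j)-\Delta_\varphi(\xi_i,\xi_j)\le m_i,$$
with equality when $j=i$. We can therefore choose $k_n\ge n$ such that, for all $i,j\le n$,
$$\ell_{j,k_n}(y_{i,k_n})\le m_i+\tfrac1n,\qquad \ell_{i,k_n}(y_{i,k_n})\ge m_i-\tfrac1n.$$
Define
$$\varphi_n=\max\Big\{\ell_{1,k_n},\dots,\ell_{n,k_n},\ \min_{i\le n}m_i\Big\}.$$
Then $\varphi_n\in\mathcal F$ and (2.4) holds. For $i\le n$, consider the function
$$\varphi_n(u)+f(u)-\langle\xi_i,u\rangle+\Phi(\xi_i)=(\varphi_n-\ell_{i,k_n})(u)+D(u,y_{i,k_n}).$$
It attains its minimum $\Phi(\xi_i)-\Phi_n(\xi_i)$ at $P_n\xi_i$. Both terms on the right are nonnegative, and their sum at $y_{i,k_n}$ is at most $2/n$. Consequently,
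$$0\le D(P_n\xi_i,y_{i,k_n})\le\Phi(\xi_i)-\Phi_n(\xi_i)\le\tfrac2n,\qquad\forall i\le n.\tag{2.8}$$

The coefficients of $\ell_{1,k}$ are bounded in $k$, and $\Phi_n\le(\ell_{1,k_n}+f)^*$. So the convex functions $\Phi_n$ are uniformly bounded from above on bounded sets. As they converge at $\xi_1$, they are equi-Lipschitz on bounded sets. By (2.8) and density, $\{\varphi_n\}$ is an approximation of $\varphi$.

By Claims 1 and 2 and (2.8), every cluster point $s$ of $\|P_n\xi_i-x_i\|$ satisfies $\beta(s,\delta_i)=0$, that is, $s=\delta_i$. Thus the defect of any subsequence of $\{\varphi_n\}$ agrees with $\delta$ at all the points $\xi_i$. Both functions satisfy (2.3), so they are continuous and agree everywhere. Hence $\|P_n\xi-P\xi\|\to\delta(\xi)$ for every $\xi$. $\square$

## 3. Consequences of the propagation theorem

We use two standard results.

- By the Brøndsted–Rockafellar theorem ([7]; see [15, Section 3.1]), each $\varphi\in\Gamma(X)$ is the supremum of the functions $\varphi(y)+\langle b,\cdot-y\rangle$ with $b\in\partial\varphi(y)$. Moreover, each $u\in\operatorname{dom}\varphi$ is the limit of points $y_k\in\operatorname{dom}\partial\varphi$ with $\varphi(y_k)\to\varphi(u)$.
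- If $\varphi_n$ Mosco-converges to $\varphi$ in $\Gamma(X)$, then $\varphi_n^*$ Mosco-converges to $\varphi^*$ [1, Theorem 3.18].

The next lemma is a variant of [1, Theorem 3.26] and of the stability theorems of [8], [9]. We include the short proof for our setting.

**Lemma 1.** *A sequence in $\Gamma(X)$ Mosco-converges to $\varphi\in\Gamma(X)$ if and only if it is an approximation of $\varphi$ with zero defect.*

**Proof.** Assume Mosco convergence. Condition (M2) at $P\xi$ gives $\liminf_n\Phi_n(\xi)\ge\Phi(\xi)$. Take a convergent sequence $\{b_n\}$ such that $\varphi_n^*(b_n)$ has a finite limit. The inequality
$$\Phi_n(\xi)\le\langle\xi-b_n,P_n\xi\rangle+\varphi_n^*(b_n)-f(P_n\xi)$$
and strong coercivity show that $\{P_n\xi\}$ is bounded. Applying (M1) along weakly convergent subsequences, we get $\limsup_n\Phi_n(\xi)\le\Phi(\xi)$. So we have an approximation, and its defect vanishes by (2.7) and (M1).

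Conversely, consider an approximation with zero defect. To check (M1), we may pass to a subsequence and assume that $u_n\rightharpoonup u$ and $\|u_n-u\|\to s$. Let $y=P\eta$. By (2.5) for $\varphi_n$, Claim 2 with $t=0$, and (S),
$$\liminf_{n\to\infty}\varphi_n(u_n)\ge\langle\eta,u\rangle-\Phi(\eta)+D(u,y)-f(u)=\varphi(y)+\langle\eta-\nabla f(y),u-y\rangle.$$
The supremum of the right-hand side over $\eta$ is $\varphi(u)$.

Condition (M2) holds on $\operatorname{dom}\partial\varphi$ by (2.7). It extends to $\operatorname{dom}\varphi$ by a diagonal argument. Outside $\operatorname{dom}\varphi$, constant sequences will do, by (M1). $\square$

Borrowing a term from Korovkin's approximation theory, we call $S\subseteq X^*$ a *test set* for $\varphi$ if every approximation whose defect vanishes on $S$ Mosco-converges to $\varphi$.

**Corollary 1.** *Under the assumptions of Section 1.1, let $\varphi\in\Gamma(X)$ and $S\subseteq X^*$.*

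*(i) There is an approximation of $\varphi$ whose proximal mappings converge strongly exactly on $S$ if and only if $S=P^{-1}(K)$ for a $d_\varphi$-closed set $K\subseteq\operatorname{dom}\partial\varphi$.*

*(ii) $S$ is a test set if and only if $P(S)$ is $d_\varphi$-dense.*

*(iii) If $\varphi$ is flat, every singleton is a test set. If $\varphi$ is not flat, no finite set is a test set.*

**Proof.** By Theorem 1(a), the zero set of a defect has the form stated in (i). Conversely, apply Theorem 1(b) to $g=\min\{1,\operatorname{dist}_{d_\varphi}(\cdot,K)\}$, with $g\equiv1$ if $K$ is empty. Statement (ii) follows from (i) and Lemma 1.

The metric quotient of $(\operatorname{dom}\partial\varphi,d_\varphi)$ is connected, being a continuous image of $X^*$. If it has a finite dense subset, it is therefore a single point. This gives (iii). $\square$

The stability theorem of [9] involves an upper bound on the numbers $\varphi_n^*(\xi_n)$, and that of [8] a uniform lower bound on the $\varphi_n$. Sharp forms of these bounds are what the converse requires.

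**Corollary 2.** *Under the assumptions of Section 1.1, the following statements are equivalent for $\varphi\in\mathcal F$.*

*(i) $\varphi$ is flat.*

*(ii) A sequence $\{\varphi_n\}\subset\Gamma(X)$ Mosco-converges to $\varphi$ if and only if $\mathrm{Env}^f_{\varphi_n}\to\mathrm{Env}^f_\varphi$ pointwise and, for some $\eta\in\operatorname{dom}\varphi^*$ and some $\eta_n\to\eta$,*
$$\limsup_{n\to\infty}\varphi_n^*(\eta_n)\le\varphi^*(\eta).\tag{3.1}$$

*(iii) Every approximation of $\varphi$ with $\varphi_n\ge\inf\varphi$ for all $n$ Mosco-converges to $\varphi$.*

**Proof.** (i)$\Rightarrow$(ii). The conditions are necessary by Lemma 1 and (M2) for the conjugates. Suppose that they hold. Since $\varphi_n(P_n\xi)\ge\langle\eta_n,P_n\xi\rangle-\varphi_n^*(\eta_n)$, Claim 1 and (3.1) yield
$$\tfrac1p\delta(\xi)^p\le\varphi(P\xi)-\langle\eta,P\xi\rangle+\varphi^*(\eta).$$
By the Brøndsted–Rockafellar theorem, the right-hand side has infimum $0$. By flatness and Theorem 1(a), $\delta$ is constant. Hence $\delta=0$, and Lemma 1 applies.

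(ii)$\Rightarrow$(iii). Take $\eta_n=\eta=0$.

(iii)$\Rightarrow$(i). For $\varepsilon>0$, let $z_\varepsilon$ minimize $\varphi+\varepsilon f$. Then $-\varepsilon\nabla f(z_\varepsilon)\in\partial\varphi(z_\varepsilon)$. For $x\in\operatorname{dom}\partial\varphi$, inequality (1.1) gives
$$\tfrac12d_\varphi(x,z_\varepsilon)^2\le\varphi(x)-\varphi(z_\varepsilon)+\varepsilon\langle\nabla f(z_\varepsilon),x-z_\varepsilon\rangle\le\varphi(x)-\inf\varphi+\varepsilon(f(x)-\inf f).$$
Put $g(x)=\limsup_{\varepsilon\downarrow0}d_\varphi(x,z_\varepsilon)$. This function is $1$-Lipschitz, and
$$\tfrac12g^2\le\varphi-\inf\varphi,\qquad d_\varphi(x,y)\le g(x)+g(y).$$
Define $\delta$ as in Theorem 1(b). Taking $t=0$ in (2.2) shows that $2/p\le C$. Therefore $\frac1p\delta(\xi)^p\le\frac12g(P\xi)^2\le\varphi(P\xi)-\inf\varphi$.

By (2.4), $\delta$ is the defect of an approximation with $\varphi_n\ge\inf\varphi$. By (iii) and Lemma 1, $\delta=0$. Hence $g=0$ and $d_\varphi=0$. $\square$

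The following estimate is useful for recognizing flat functions. It does not involve $f$.

**Lemma 2.** *If $[x,y]\subseteq\operatorname{dom}\partial\varphi$ and $v(t)=\varphi(x+t(y-x))$, then $d_\varphi(x,y)\le\int_0^1\sqrt{v''(t)}\,dt$, where $v''$ is the second derivative in the almost everywhere sense.*

**Proof.** Choose $a_t\in\partial\varphi(x+t(y-x))$. The function $\alpha(t)=\langle a_t,y-x\rangle$ is nondecreasing on $[0,1]$, and $\alpha'=v''$ almost everywhere. Let $q_N$ be the step function equal to $N(\alpha(\frac iN)-\alpha(\frac{i-1}N))$ on $(\frac{i-1}N,\frac iN)$.

By (2.1) and the triangle inequality, $d_\varphi(x,y)\le\int_0^1\sqrt{q_N}$. The functions $\sqrt{q_N}$ converge almost everywhere to $\sqrt{v''}$. They are bounded in $L^2(0,1)$, hence uniformly integrable, so their integrals converge. $\square$

Statement (iii) below is in the spirit of Zamfirescu's theorem [16] on the curvature of typical convex surfaces. It uses the fact that Mosco convergence on $\Gamma(X)$ is induced by a complete metric [1, Theorem 3.36].

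**Corollary 3.** *Under the assumptions of Section 1.1:*

*(i) The indicator functions and the sublinear functions in $\Gamma(X)$ are flat, and so are the maxima of finitely many continuous affine functions.*

*(ii) If $\theta:\mathbb R\to\mathbb R$ is even and convex, then $\theta(\|\cdot\|)$ is flat if and only if $\theta''=0$ almost everywhere.*

*(iii) The flat functions form a dense $G_\delta$ subset of $\Gamma(X)$.*

**Proof.** (i) Apply Lemma 2. In the sublinear case, use the segments $[0,x]$.

(ii) Sufficiency follows from Lemma 2 on the segments $[0,x]$. Conversely, suppose that $\theta''\ge\varepsilon>0$ on a set $E\subset(0,\infty)$ of positive measure. Put $\varphi=\theta(\|\cdot\|)$ and let $b\in\partial\varphi(y)$. Then $\|b\|_*\in\partial\theta(\|y\|)$ and $\langle b,y\rangle=\|b\|_*\|y\|$. If $I$ is the interval with endpoints $s=\|x\|$ and $t=\|y\|$, we obtain
$$\varphi(x)-\varphi(y)-\langle b,x-y\rangle\ge\theta(s)-\theta(t)-\|b\|_*(s-t)\ge\varepsilon\int_{E\cap I}|s-r|\,dr\ge\tfrac\varepsilon2|E\cap I|^2.$$
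Hence the nonzero pseudometric $\sqrt\varepsilon\,|E\cap I|$ satisfies (1.1).

(iii) Density follows from (i), Lemma 1 and Theorem 1 with $\delta=0$. By the maximality of $d_\varphi$,
$$d_\varphi(P\xi,P\eta)=\inf\sum_{i=1}^m\sqrt{2\min\{\Delta_\varphi(\zeta_{i-1},\zeta_i),\Delta_\varphi(\zeta_i,\zeta_{i-1})\}},$$
where the infimum is over all finite chains $\xi=\zeta_0,\dots,\zeta_m=\eta$ in $X^*$. Each $\Delta_\varphi(\zeta,\zeta')$ is continuous in $\varphi$, by Lemma 1, (2.6) and the continuity of $D$. So $d_\varphi(P\xi,P\eta)$ is upper semicontinuous in $\varphi$, and it vanishes on a $G_\delta$ set. Intersect these sets over all $\xi,\eta$ in a countable dense subset of $X^*$. $\square$

For instance, $\|\cdot\|^r$ with $r\ge1$ is flat only for $r=1$. If $\theta'$ is a strictly increasing singular function and $X$ is strictly convex, then $\theta(\|\cdot\|)$ is both strictly convex and flat.

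## 4. Two limits of the propagation theorem

We first allow perturbations which are not subdifferentials. For a maximal monotone operator $A$ on a Hilbert space, write $J_A=(I+A)^{-1}$. By Minty's theorem [13], the mappings $2J_A-I$ are exactly the nonexpansive self-mappings of the space.

**Theorem 2.** *Let $X$ be a separable, infinite dimensional Hilbert space and let $f=\frac12\|\cdot\|^2$.*

*(i) Let $A$ be maximal monotone and $J=J_A$. A function $\delta:X\to[0,\infty)$ equals $\xi\mapsto\limsup_n\|J_{A_n}\xi-J\xi\|$ for some maximal monotone operators $A_n$, with $J_{A_n}\xi\rightharpoonup J\xi$ for all $\xi$, if and only if*
$$|\delta(\xi)-\delta(\eta)|^2\le\langle(\xi-J\xi)-(\eta-J\eta),J\xi-J\eta\rangle,\qquad\forall\xi,\eta\in X.\tag{4.1}$$

*(ii) There are a flat function $\varphi\in\mathcal F$ with $0\in\partial\varphi(0)$ and maximal monotone operators $A_n$ with $0\in A_n0$ such that $J_{A_n}$ converges to $\mathrm{Prox}^f_\varphi$ weakly at every point, but not strongly at every point.*

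In (ii) the convergence at $0$ is strong. By Claim 1 and Corollary 1, no sequence of subdifferentials of functions in $\Gamma(X)$ can behave like $\{A_n\}$.

**Proof.** (i) Put $h_n=J_{A_n}\xi-J\xi$ and $h_n'=J_{A_n}\eta-J\eta$. Passing to the limit in
$$\|J_{A_n}\xi-J_{A_n}\eta\|^2\le\langle\xi-\eta,J_{A_n}\xi-J_{A_n}\eta\rangle,$$
we see that $\limsup_n\|h_n-h_n'\|^2$ does not exceed the right-hand side of (4.1). This proves necessity.

Conversely, let $N=2J-I$. Then (4.1) says that $\xi\mapsto(N\xi,2\delta(\xi))$ is nonexpansive from $X$ to $X\oplus\mathbb R$. For an orthonormal sequence $\{e_n\}$, the mappings $\xi\mapsto N\xi-\langle N\xi,e_n\rangle e_n+2\delta(\xi)e_n$ are therefore nonexpansive. The corresponding operators $A_n$ satisfy
$$J_{A_n}\xi-J\xi=\big(\delta(\xi)-\tfrac12\langle N\xi,e_n\rangle\big)e_n,\tag{4.2}$$
as required.

(ii) We construct a convex function $\omega$ and a function $g$ on $Q=[0,1]\times[0,\infty)$. For $k\ge1$ and $s\in[0,1]$, let
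$$\gamma_k(s)=\frac{1-e^{-ks}}{1-e^{-k}},\qquad\alpha_k(s)=\int_0^s\Big(1+\frac1{\gamma_k'(r)}\Big)dr.$$
Note that $1-\gamma_k\le\gamma_k'/k$. On the unit square, define $s=s_k(u,\tau)$ by $u=(1-\tau)s+\tau\gamma_k(s)$, and put
$$\psi_k(u,\tau)=\int_0^{s_k(u,\tau)}\alpha_k(r)\big(1-\tau+\tau\gamma_k'(r)\big)\,dr.$$
This function is smooth, nonnegative, and affine on the segments $\{s_k=\mathrm{const}\}$. Its gradient depends only on $s=s_k(u,\tau)$, and $\partial_u\psi_k=\alpha_k(s)$. By the symmetry of the Hessian,
$$\nabla^2\psi_k=\alpha_k'(s)\big(1-\tau+\tau\gamma_k'(s)\big)\,\nabla s_k\otimes\nabla s_k\ \ge\ \nabla s_k\otimes\nabla s_k.\tag{4.3}$$

Let $w_k=\psi_k(\cdot,0)$, so that $w_k''\ge1$ and $w_k(u)\ge u^2/2$. With $M_k=\max_{[0,1]}|w_k-w_{k+1}|$, put
$$\chi_k(u,\tau)=\max\{w_k(u)-M_k\tau,\ w_{k+1}(u)-M_k(1-\tau),\ u^2/2\}.$$
Then $\chi_k-u^2/2$ is convex, $\chi_k(\cdot,0)=w_k$ and $\chi_k(\cdot,1)=w_{k+1}$.

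Divide $Q$ into the squares $[0,1]\times[m,m+1]$, with coordinates $(u,v)=(u,m+\tau)$. For $m=3k-3$, $3k-2$ and $3k-1$, define the pair $(\psi,g)$ to be, respectively,
$$\big(\psi_k(u,\tau),s_k(u,\tau)\big),\qquad\big(\psi_k(u,1-\tau),s_k(u,1-\tau)\big),\qquad\big(\chi_k(u,\tau),u\big).$$
The definitions agree on common edges, so $\psi$ and $g$ are locally Lipschitz on $Q$. Let $L_m$ be the sum of the Lipschitz constants of $\psi$ on the two squares which meet at height $m$. Set
$$\omega(u,v)=\psi(u,v)+\sum_{m\ge1}L_m\max\{v-m,0\}$$
on $Q$, and $\omega=+\infty$ elsewhere. Then $\omega\ge0$ and $\omega(0,0)=g(0,0)=0$.

**Claim 5:** *The function $\omega$ is convex, $\operatorname{dom}\partial\omega=Q$, and*
$$|g(z)-g(z')|^2\le\langle a-a',z-z'\rangle,\qquad\forall a\in\partial\omega(z),\ \forall a'\in\partial\omega(z').\tag{4.4}$$

Let $z_t$, $0\le t\le1$, parametrize a segment in $Q$ affinely. We show that, in the sense of distributions on $(0,1)$,
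$$\frac{d^2}{dt^2}\,\omega(z_t)\ge\Big(\frac d{dt}\,g(z_t)\Big)^2.\tag{4.5}$$
Within one closed square this follows from (4.3) or from the convexity of $\chi_k-u^2/2$.

Suppose that the segment crosses the edge $v=m$ at $z$, in the direction $(\mu,1)$. Compare with the points $z\pm\varepsilon(\mu,0)$ of the edge, on which $\psi$ is convex. For small $\varepsilon>0$ this gives
$$\psi(z+\varepsilon(\mu,1))+\psi(z-\varepsilon(\mu,1))-2\psi(z)\ge-L_m\varepsilon.$$
The added sum contributes $L_m\varepsilon$ to this second difference. Hence the derivative of $\omega(z_t)$ has no negative jump at the crossing, and (4.5) holds.

Thus $\omega$ is convex. Being locally Lipschitz relative to $Q$, it is subdifferentiable on $Q$. Integrating (4.5) and applying the Cauchy–Schwarz inequality, we obtain (4.4).

Identify $\mathbb R^2$ with a plane in $X$, let $\pi$ be the orthogonal projection onto it, and put $\varphi=\omega\circ\pi$.

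**Claim 6:** *The function $\varphi$ is flat.*

By Lemma 2, $d_\varphi(x,\pi x)=0$ for $x\in\operatorname{dom}\partial\varphi$, so it suffices to consider points of $Q$. Each level set $\{g=\sigma\}$ is a polygonal line along which $\omega$ is piecewise affine. By Lemma 2, its $d_\varphi$-diameter is zero.

Let $0<\sigma<1$. The points $z=(\gamma_k(\sigma),3k-2)$ and $z'=(1,3k-2)$ lie on the levels $\sigma$ and $1$. Every subgradient of $\omega$ at $z$ has first coordinate $\alpha_k(\sigma)$. By (1.1) and integration by parts,
$$\tfrac12d_\varphi(z,z')^2\le\int_\sigma^1(\alpha_k(r)-\alpha_k(\sigma))\gamma_k'(r)\,dr=\int_\sigma^1\alpha_k'(1-\gamma_k)\,dr\le\frac1k\int_0^1(\gamma_k'+1)\,dr=\frac2k.$$
Since $k$ is arbitrary, the levels $\sigma$ and $1$ are at distance zero. The same holds for the level $0$, because $d_\varphi((0,0),(\sigma,0))\to0$ as $\sigma\downarrow0$ by Lemma 2. This proves Claim 6.

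Finally, put $A=\partial\varphi$ and $\delta=g\circ\pi\circ P$. By (4.4), this function satisfies (4.1). It vanishes at $0$ and takes the value $1$. The operators given by (4.2) satisfy $J_{A_n}0=0$, and they have the remaining properties by (i). $\square$

We conclude by showing that condition (S) cannot be omitted.

**Example.** Let $X=L^3(0,1)$ and $f=\frac13\|\cdot\|^3$, and let $r_n$ be the Rademacher functions. Let $\theta$ be the piecewise affine function on $[1,\infty)$ which interpolates $1/t$ at the integers. It is convex, $\theta(t)\ge1/t$, and $\inf\theta=0$. Define
$$\varphi(t\mathbf 1)=\theta(t),\qquad\varphi_n(t\mathbf 1+hr_n)=\max\{0,\ \theta(t)+1/t-2h\}\qquad(t\ge1,\ |h|\le1),$$
with value $+\infty$ elsewhere. These functions belong to $\mathcal F$, we have $\varphi_n\ge0=\inf\varphi$, and $\varphi$ is flat by Lemma 2.

For these $t$ and $h$ we have $f(t\mathbf 1+hr_n)=t^3/3+th^2$. Therefore
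$$(\varphi_n+f)(t\mathbf 1+hr_n)\ge(\varphi+f)(t\mathbf 1)+t(h-1/t)^2,$$
with equality at $h=1/t$. It follows that $|\Phi_n(\xi)-\Phi(\xi)|\le|\langle\xi,r_n\rangle|\to0$, so the envelopes converge pointwise.

However, $\mathbf 1+r_n\rightharpoonup\mathbf 1$, while $\varphi_n(\mathbf 1+r_n)=0<1=\varphi(\mathbf 1)$. Thus (M1) fails, and the implication (i)$\Rightarrow$(iii) of Corollary 2 is false for this totally convex Legendre function.
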